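# Online Clustering with Approximation Factor One

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanska and Monteleoni bounded the cumulative loss of an online clustering algorithm by $bW$ times the optimal k-means cost, plus a term independent of the length of the stream. Their algorithm consults $b$-approximate experts, run on windows of size $W$ that already contain the current point. We reduce the factor to one, with an algorithm that commits to $k$ centers before each point arrives. On any stream in a ball of radius $R$, its expected loss is at most
$$OPT+O\Big(kR^2+\min\big\{OPT,\ R\sqrt{OPT\cdot k\log (ek)}\big\}\Big).$$
The excess depends on neither the length of the stream nor the dimension. For large $k$, it is the optimal such bound at every value of $OPT$.

This follows from a finer guarantee, in terms of the individual losses of an arbitrary clustering. Without any tuning, the $i$-th most expensive point is charged a factor of $1+O(\min\{1,\sqrt{(k\log (ek)+\log i)/i}\})$, and $R$ appears only in an additive $O(kR^2)$. The algorithms do not run in polynomial time, as is to be expected for factor one.

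## 1 Introduction

A clustering of a data stream is often in use while the stream is still arriving. A quantizer, for instance, must encode each signal with the codebook it has at that moment. In the *online learning* model, the algorithm is therefore charged for every point on arrival, and no distribution is assumed to generate the data.

A stream may be endless, and clustering is most useful when the clusters are tight. A guarantee should then depend on how well the data can be clustered. It should depend as little as possible on the number of points, or on the size of the region containing them. We determine how close an online algorithm can come to the batch optimum in this sense.

### 1.1 The k-means clustering objective

For a set $C\subset\mathbb R^d$ of at most $k$ centers, let
$$\ell(C,x)=\min_{c\in C}\|x-c\|^2,\qquad \Phi_T(C)=\sum_{t\le T}\ell(C,x_t),\qquad OPT_T=\min_C\Phi_T(C).$$
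As in [7], the points, and the centers that we output or compete with, have norm at most a known $R$. Logarithms are natural unless a base is shown, and $\lesssim$ hides an absolute constant. Throughout,
$$\Lambda=k\min\{d,\log(ek)\}.$$

The main approximation guarantee of Choromanska and Monteleoni [7, Theorem 6], with their normalization by $4R^2$ undone, bounds the cumulative loss $L_T$ with $n$ experts by
$$L_T\le bW\cdot OPT_T+8R^2\log n. \tag{1}$$

We give two improvements. Theorem 2 provides one algorithm such that, for every $C$, with losses sorted as $\ell_{(1)}\ge\dots\ge\ell_{(T)}$,
$$\mathbb E L_T\le\sum_{i=1}^T\left(1+O\Big(\min\Big\{1,\sqrt{\tfrac{\Lambda+\log i}{i}}\Big\}\Big)\right)\ell_{(i)}+O(kR^2). \tag{2}$$
For example, if the data lie in $k$ unknown balls of radius $r\ll R$, the excess over $OPT_T$ is $O(r^2\sqrt{(\Lambda+\log T)T}+kR^2)$. Theorem 3 provides an algorithm with
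$$\mathbb E L_T\le OPT_T+O\big(kR^2+\min\{OPT_T,R\sqrt{\Lambda\, OPT_T}\}\big). \tag{3}$$
In particular, its loss is at most $(1+\epsilon)OPT_T+O(R^2\Lambda/\epsilon)$ for all $\epsilon\in(0,1]$ at once. Section 5 shows that (3) is tight for large $k$ and $d\ge\log(ek)$, and that the $\log i$ in (2) cannot be removed.

### 1.2 Related work

Cohen-Addad, Guedj, Kanade and Rom [8] study the protocol used here. They obtain regret $\tilde O(\sqrt T)$, with polynomial dependence on $k$ and $d$, by an exponential-time algorithm. Gogate, Lu, Woodruff and Zhou [12] remove the dependence on $d$, at the price of regret $\tilde O(T^{3/4})$. Both bounds grow with $T$ even when $OPT_T=0$. Bhattacharjee et al. [6] give an efficient algorithm with a constant factor and a data-dependent additive term, using $k\,\mathrm{polylog}\,T$ centers. Hebbar et al. [13] obtain a constant factor plus sublinear regret for k-median.

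For $n$ i.i.d. points, the excess risk was studied in [4, 3, 9], among others. Cohen-Addad, Lattanzi and Schwiegelshohn [9] reached the rate $\sqrt{k\log k/n}$, and [15] determined the minimax rate in every dimension. We use [15] only for lower bounds. Our upper bounds concern adversarial streams, and are proved in full.

Several of our tools are borrowed:

- Choosing forecasts so that a bettor cannot profit is *defensive forecasting* [18].
- Ghost samples and chaining for online regret come from [1, 17], and negative offsets in chaining from [16].
- Describing a comparator by a list of corrections comes from [5]. Our corrections are perceptron steps.
- Randomized covers were used in [2] to remove a $\log T$ factor for Littlestone classes.
- The fact that a few points of a cluster locate its centroid goes back to [14].

The main new step is an adversarial counterpart of the last fact (Lemma 8). A comparator whose centers cannot be located from a short description can be improved, and the improvement pays for the longer description.

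## 2 Online k-means approximation

We use the framework of Dasgupta [10]. In round $t$, the algorithm outputs a possibly random set $C_t$ of at most $k$ centers, and only then observes $x_t$. Its cumulative loss is
$$L_T=\sum_{t\le T}\ell(C_t,x_t).$$
Its *regret* to $C$ is $\mathbb E L_T-\Phi_T(C)$, and its regret on the stream is $\mathbb E L_T-OPT_T$.

This is more demanding than the setting of (1), where the experts have seen $x_t$. In particular, an additive term of order $kR^2$ is now unavoidable (Theorem 4). Corollary 2 carries our guarantee back to the setting of [7].

## 3 Online clustering with tests

Along with its centers, our algorithm produces a *forecast* $\mu_t$, a distribution for the next point. A collection of *tests* bets on discrepancies between the forecasts and the data. The algorithm ensures that its loss, plus the winnings of the tests, is bounded by the optimal k-means costs of the forecasts, up to the tests' initial stakes. We then show that those costs exceed $\Phi_T(C)$ by little more than the winnings.

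### 3.1 Preliminaries

**Definition 1.** The **tail** of $C$ is $N_C(u)=|\{t\le T:\ell(C,x_t)>u\}|$, for $u>0$. The **spread** of $C$ is
$$\Delta(C)=\int_0^{R^2}\mathrm{cov}(C,\sqrt u)\,du,$$
where $\mathrm{cov}(C,s)$ is the least number of balls of radius $s$ covering $C$. Thus $R^2\le\Delta(C)\le kR^2$.

The algorithm has two variants. *Fixed-Tail* is given a nonincreasing function $\bar N$ that bounds the comparator's tail, and *Learn-Tail* is not. Set $\lambda(n)=\Lambda$ for Fixed-Tail and $\lambda(n)=\Lambda+\log(1+n)$ for Learn-Tail. Let
$$\gamma(n)=\min\{1,\sqrt{\lambda(n)/n}\},\qquad \chi(n)=n\gamma(n).$$
The function $\gamma$ equals 1 on $[0,\Lambda]$ and is nonincreasing, while $\sqrt n\,\gamma(n)$ is nondecreasing. Hence $\chi$ is nondecreasing and subadditive, and $\sum_{i=1}^n\gamma(i)\le2\chi(n)$.

In the algorithm and in all proofs, we scale so that $R=1$, and write $s_j=2^{-j}$. The algorithm rounds the $t$-th point to a finite $2^{-t}$-net $X_t$ of the unit ball. In the algorithm, the tests and the lemmas, $x_t$ denotes the rounded point.

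The forecast $\mu_t$ is a distribution on $X_t$, determined by $x_1,\dots,x_{t-1}$. Its optimal cost is
$$V(\mu_t)=\min_{|C|\le k}\mathbb E_{y\sim\mu_t}\ell(C,y),$$
and the minimum over centers in $\mathbb R^d$ is attained in the unit ball. For a fixed stream, the *ghost points* $y_t\sim\mu_t$ are drawn independently.

**Definition 2.** A **test** has a rate $\eta>0$, a weight $\omega>0$, a prior $\pi\in(0,1]$, private coins, and a countable set of **scripts** $\xi$, whose lengths satisfy $\sum_\xi e^{-|\xi|}\le1$. In round $t$, each script specifies a bounded function $g_t^\xi$. This function may depend on the coins, on the earlier pairs $(x_u,y_u)$, and on the *unordered* pair $\{x_t,y_t\}$. The **fortune** of the test is
$$F_t=\mathbb E\sum_\xi e^{-|\xi|}\prod_{u\le t}\Big(1+\tanh\big(\eta\,[g_u^\xi(y_u)-g_u^\xi(x_u)]\big)\Big),$$
where the expectation is over ghosts and coins. Its **stake** is $\omega\pi$, and its **potential** is $\omega\log(1+\pi F_t)$.

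A test may be opened after the stream has begun, in which case its earlier functions are zero. Let $P_t$ and $\Psi_t$ be the total stake and total potential of the tests open after round $t$. Both are deterministic functions of the stream. In our algorithms $P_t$ is finite, and so is $\Psi_t$, since $F_t\le2^t$.

For $x,y\in X_t$, define $J_t(x,y)$ by the formula for $F_t$, with $(x_t,y_t)$ set to $(x,y)$, and with the last factor $1+\tanh(\cdot)$ replaced by $\tanh(\cdot)$. Then
$$J_t(x,y)=-J_t(y,x),\qquad |J_t|\le 2^{t-1},\qquad F_t-F_{t-1}=\mathbb E_{y\sim\mu_t}J_t(x_t,y).$$
Let $\bar J_t$ be the sum of $\omega\pi J_t/(1+\pi F_{t-1})$ over the tests open before round $t$.

### 3.2 Algorithms

We use two kinds of tests.

**Cell tests.** For each $j\ge0$, we maintain disjoint *cells*. If $x_t$ lies in none of them, then after round $t$ we create a new one: the ball of radius $s_{j+2}$ around $x_t$, minus the earlier cells. Test 1 of scale $j$ is open from the start, and its function is the indicator of lying in no cell created before the current round. Test $n+1$ opens when the $n$-th cell is created, and its function is the indicator of that cell. Test $n$ has a single script, of length 0, and parameters $\eta=1/4$, $\pi=1$, $\omega=s_j^2\gamma(n)$.

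**Layer tests.** For $s>0$ and $\epsilon,\pi\in(0,1]$, the appendix constructs a family $\mathcal L(s,\epsilon,\pi)$ of tests, of total stake at most $\pi s^2/\epsilon$. It monitors distances between $s$ and $2s$, to relative accuracy $\epsilon$.

To choose these accuracies, we attach a schedule to any nonincreasing $\bar N\ge0$ with $\int_0^\infty\chi(\bar N(u))\,du<\infty$. Let $\epsilon_0<1$ be a small absolute constant, and put
$$A_j=\bar N(s_{j+5}^2)+j+4.$$
Let $j_0$ be the first $j\ge 0$ with $\gamma(A_j)\le\epsilon_0$. For $j\ge j_0$, put
$$\bar m_j=\lceil\log_2(1/\gamma(A_j))\rceil,\qquad m_j=\max_{l\ge j_0}\big(\bar m_l+2(j-l)-|j-l|\big),\qquad\epsilon_j=2^{-m_j}. \tag{4}$$
The maximum exists, because $4^{-l}2^{\bar m_l}\le2s_l^2\chi(A_l)$ is bounded in $l$. By construction,
$$\epsilon_j\le\gamma(A_j)\le\epsilon_0,\qquad \epsilon_j/8\le\epsilon_{j+1}\le\epsilon_j/2. \tag{5}$$

> **Algorithm 1** (2 variants). Here $\kappa$ is a large absolute constant.
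>
> Open cell test 1 at every scale $j\ge0$.
>
> *Fixed-Tail:* open $\mathcal L(s_j,\epsilon_j,1)$ for all $j\ge j_0$.
>
> *Learn-Tail:* open $\mathcal L(s_j,2^{-m},4^{-m})$ for all $j\ge0$ and $m\ge1$.
>
> In round $t$:
>
> 1. Find a distribution $q_t$ over sets of $k$ centers in the unit ball, and a forecast $\mu_t$, such that for all $x\in X_t$,
> $$\mathbb E_{C\sim q_t}\ell(C,x)+\kappa\,\mathbb E_{y\sim\mu_t}\bar J_t(x,y)\le V(\mu_t). \tag{6}$$
> 2. Output $C_t\sim q_t$.
> 3. Observe and round $x_t$. Update the fortunes, and open any new cell tests.

**Running time.** Step 1 is a finite-dimensional convex problem whose coefficients are convergent series. Solving it to accuracy $2^{-t}$ adds only $O(R^2)$ to our bounds. We claim no efficient implementation. By the reduction in [8], a polynomial-time algorithm with our regret would solve batch k-means to inverse-polynomial additive accuracy, which is NP-hard.

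## 4 Performance guarantees

We first bound the regret to an arbitrary clustering in terms of its tail, and then derive the approximation guarantees. The proof of Lemma 4 is in the appendix.

### 4.1 Regret bounds

**Lemma 1.** *Condition (6) can always be met. On the rounded stream,*
$$\mathbb E L_T+\kappa\Psi_T\le\sum_{t\le T}V(\mu_t)+\kappa P_T.$$

*Proof.* Identify $q$ with its vector of expected losses, which ranges over a compact convex subset of $\mathbb R^{X_t}$. For a distribution $\nu$ on $X_t$, consider
$$\mathbb E_{x\sim\nu}\big[\mathbb E_{C\sim q}\ell(C,x)+\kappa\,\mathbb E_{y\sim\mu}\bar J_t(x,y)\big]-V(\mu).$$
This is continuous and linear in $\nu$. It is continuous and convex in $(q,\mu)$, because $V$ is concave. Given $\nu$, take $\mu=\nu$, and let $q$ be an optimal clustering of $\nu$. By antisymmetry, the value is zero. The minimax theorem now gives (6).

By concavity of the logarithm,
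$$\Psi_t-\Psi_{t-1}\le\mathbb E_{y\sim\mu_t}\bar J_t(x_t,y)+P_t-P_{t-1}.$$
Also $\Psi_0\le P_0$. Summing (6) at $x=x_t$ finishes the proof. □

For a sequence $g=(g_t)$ of random functions, write
$$D(g)=\mathbb E\sum_{t\le T}\big(g_t(y_t)-g_t(x_t)\big),\qquad S(g)=\mathbb E\sum_{t\le T}\big(g_t(y_t)+g_t(x_t)\big).$$
Let $H_\eta(z)=\min\{\eta z^2,|z|\}$. For a given test, let $U=\log(1+\pi F_T)\ge0$.

**Lemma 2.** *Let $\xi$ be a random script of a test, which may depend on all points, ghosts and coins. Let $g=g^\xi$ and $I=\mathbb E|\xi|+\log(1/\pi)$. Then*
$$D(g)\le(I+U)/\eta+2S(H_\eta(g)).$$

*Proof.* Let $z_t=g_t(y_t)-g_t(x_t)$. Keep only the term $\xi$ in $F_T$, and apply Jensen's inequality. Since $\log(1+\tanh z)=z-\log\cosh z$,
$$U+\log(1/\pi)\ge\log F_T\ge-\mathbb E|\xi|+\eta D(g)-\mathbb E\sum_t\log\cosh(\eta z_t).$$
Now use $\log\cosh z\le\min\{z^2/2,|z|\}$ and $|z_t|\le2\max\{|g_t(x_t)|,|g_t(y_t)|\}$. □

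Fix a comparator $C$ with $N_C\le\bar N$. For Learn-Tail, take $\bar N=N_C$, and use the schedule (4) only in the analysis. Let
$$\rho(x)=\min_{c\in C}\|x-c\|,\qquad n_j=S(\mathbf 1[\rho>s_j]),\qquad k_j=\mathrm{cov}(C,s_j).$$
At most $A_j$ rounded points have $\rho>s_{j+4}$. Indeed, such a point either has index at most $j+4$, or had $\rho>s_{j+5}$ before rounding.

The suboptimality of $C$ on the forecasts is
$$G=\sum_{t\le T}\big(\mathbb E\rho(y_t)^2-V(\mu_t)\big)\ge0,$$
and it satisfies
$$\sum_tV(\mu_t)=\sum_t\rho(x_t)^2+D(\rho^2)-G. \tag{7}$$

The next two lemmas hold for arbitrary forecasts, so their constants do not depend on $\kappa$.

**Lemma 3.** *The cell tests of scale $j$ have total stake $\lesssim s_j^2(\chi(A_j)+k_{j+4})$. If $\Psi^{(j)}$ is their final total potential, then*
$$s_j^2\gamma(A_j)n_j\lesssim s_j^2(\chi(A_j)+k_{j+4})+\Psi^{(j)}.$$

*Proof.* Let $\nu$ be the number of cells. The points that created them are more than $s_{j+2}$ apart. Those with $\rho\le s_{j+4}$ lie in $k_{j+4}$ balls of radius $s_{j+3}$, at most one in each. So $\nu\le A_j+k_{j+4}$. The total stake is at most $2s_j^2\chi(\nu+1)$, which gives the first claim.

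For one cell test, let $a$ and $a'$ be the expected numbers of real and ghost points at which its indicator is 1. Lemma 2 gives $a'-a\le4U+(a+a')/2$, that is, $a'\le3a+8U$.

Call a cell *far* if it meets $\{\rho>s_j\}$. All points of a far cell have $\rho>s_j/2$, so the far cells together receive at most $A_j$ real points. Test 1 counts $\nu$ real points. A ghost with $\rho>s_j$ is counted by test 1 or by the test of a far cell. Summing over the tests of scale $j$,
$$n_j\le A_j+3(\nu+A_j)+8\sum U.$$
Each of these tests has number at most $A_j+k+1\le3\max\{A_j,\Lambda\}$, and hence weight at least $s_j^2\gamma(A_j)/\sqrt3$. Multiplying the display by $s_j^2\gamma(A_j)$ gives the second claim. □

Define
$$\varphi(u)=\min\{u^2,4\}-\min\{u^2,1\},\qquad\psi(u)=\min\{u^6,u^2\}.$$
Since $\rho\le2$, the loss splits into layers: $\rho^2=\sum_{j\ge0}s_j^2\varphi(\rho/s_j)$.

**Lemma 4.** *If $\Psi'$ is the final total potential of $\mathcal L(s,\epsilon,\pi)$, then for every $C$,*
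$$s^2D(\varphi(\rho/s))\lesssim \frac{s^2(\Lambda+\log(1/\pi))}{\epsilon}+\epsilon s^2S(\psi(\rho/s))+\sqrt\epsilon\,G+\Psi'.$$

**Theorem 1.** *For every stream and every $T$, Fixed-Tail satisfies*
$$\mathbb E L_T-\Phi_T(C)\lesssim\int_0^\infty\min\Big\{\bar N(u),\sqrt{\Lambda\bar N(u)}\Big\}\,du+\Delta(C)$$
*for all $C$ with $N_C\le\bar N$. Learn-Tail satisfies, for all $C$,*
$$\mathbb E L_T-\Phi_T(C)\lesssim\int_0^\infty\min\Big\{N_C(u),\sqrt{\big(\Lambda+\log(1+N_C(u))\big)N_C(u)}\Big\}\,du+\Delta(C).$$

*Proof.* Let $\mathcal E=\sum_{j\ge0}s_j^2(\chi(A_j)+k_{j+4})\ge1$. By monotonicity of $\bar N$ and of covering numbers, and subadditivity of $\chi$,
$$\mathcal E\lesssim\int_0^\infty\chi(\bar N(u))\,du+\Delta(C).$$
Rounding changes each loss in round $t$ by at most $4\cdot2^{-t}$. It therefore suffices to bound the regret on the rounded stream by $O(\mathcal E)$.

For $j<j_0$, we have $\gamma(A_j)>\epsilon_0$, so
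$$s_j^2D(\varphi(\rho/s_j))\le3s_j^2n_j\le(3/\epsilon_0)\,s_j^2\gamma(A_j)n_j.$$
For $j\ge j_0$, apply Lemma 4 to $\mathcal L(s_j,\epsilon_j,\pi_j)$, where $\pi_j=1$ for Fixed-Tail and $\pi_j=4^{-m_j}$ for Learn-Tail. The potentials sum to at most $\Psi_T$. We sum the other three terms in turn.

*First term.* Let $l$ attain the maximum in (4). Then
$$s_j^2/\epsilon_j=2^{-|j-l|}s_l^22^{\bar m_l},\qquad m_j\le\bar m_l+|j-l|.$$
Since $\bar m_l\le1+\frac12\log_2A_l$, in both variants $\Lambda+\log(1/\pi_j)\lesssim(1+|j-l|)\lambda(A_l)$. Also $2^{\bar m_l}\lambda(A_l)\le2\chi(A_l)$. So the first terms sum to at most a constant times
$$\sum_{j,l}(1+|j-l|)2^{-|j-l|}s_l^2\chi(A_l)\lesssim\mathcal E.$$

*Second term.* Consider a point with $s_l<\rho\le2s_l$. We claim that
$$\sum_{j\ge j_0}\epsilon_js_j^2\psi(\rho/s_j)\lesssim s_l^2\gamma(A_l).$$
If $l<j_0$, then by (5) the sum is at most $\rho^2\sum_j\epsilon_j\le8\epsilon_0s_l^2$, and $\epsilon_0<\gamma(A_l)$. If $l\ge j_0$, the terms $j\ge l$ contribute at most $8\epsilon_ls_l^2$. A term $j<l$ is at most
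$$8^{l-j}\epsilon_l\,s_j^2\,(2s_l/s_j)^6=64\cdot2^{-(l-j)}\epsilon_ls_l^2.$$
Since $\epsilon_l\le\gamma(A_l)$, the claim follows. So the second terms sum to $O(\sum_ls_l^2\gamma(A_l)n_l)$.

*Third term.* By (5), these sum to $O(\sqrt{\epsilon_0})G$. Fix $\epsilon_0$ so that this is at most $G$, with the constant of Lemma 4 included.

Adding all layers and applying Lemma 3, we obtain an absolute constant $K$ with
$$D(\rho^2)\le G+K\mathcal E+K\Psi_T.$$
Set $\kappa=K$. By Lemma 1 and (7), the regret on the rounded stream is at most $K(\mathcal E+P_T)$.

It remains to bound the stakes. The cell tests contribute $O(\mathcal E)$, by Lemma 3. The layer tests of Fixed-Tail contribute at most $\sum_js_j^2/\epsilon_j\lesssim\mathcal E$, by our bound on the first term. Those of Learn-Tail contribute at most $\sum_{j,m}s_j^22^{-m}\lesssim1$. □

In low dimension, optimal clusterings have light tails. Theorem 1 therefore also gives a worst-case bound whose constant is uniform in $d$.

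**Corollary 1.** *For $d\ge3$ and a given $T$, there is an algorithm with regret $O(R^2k^{-2/d}\min\{T,\sqrt{\Lambda T}\})$ on every stream of length $T$.*

*Proof.* For $a\le1$, the unit ball is covered by at most $(3/a)^d$ balls of radius $a$ centered in it. If $T<\Lambda$, output a fixed cover of size $k$, which loses at most $9k^{-2/d}$ per round. Otherwise, let $\delta=12k^{-1/d}$, and let $C$ be optimal. We claim that
$$N_C(u)\le\bar N(u):=T\min\{1,(4\delta^2/u)^{5/2}\}.$$

Only $4\delta^2<u<4$ needs proof. Partition the ball into at most $k/2$ sets of diameter at most $\delta$. At least $k/2$ centers share their set with another center, and one of them serves at most $2T/k$ points. It is the centroid of those points, if there are any, so deleting it costs at most $2T\delta^2/k$.

Next, partition the ball into at most $(12/\sqrt u)^d\le k(\delta^2/u)^{3/2}$ sets of diameter at most $\sqrt u/2$. Place the freed center in the set with the most points of loss above $u$. Each of these points saves at least $3u/4$. Optimality of $C$ gives $N_C(u)\le\frac83T(\delta^2/u)^{5/2}$, which proves the claim.

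Finally, $\int\sqrt{\Lambda\bar N}\lesssim\delta^2\sqrt{\Lambda T}$, and
$$\Delta(C)\le\int_0^\infty k\min\{1,(\delta^2/u)^{3/2}\}\,du=3k\delta^2\le3\delta^2\sqrt{\Lambda T}.$$
Apply Theorem 1 to Fixed-Tail. □

### 4.2 Approximation guarantees

Our first guarantee replaces the uniform factor $bW$ by one factor for each point.

**Theorem 2.** *There is an absolute constant $K$ such that, for every stream, every $T$ and every $C$, Learn-Tail satisfies*
$$\mathbb E L_T\le\sum_{i=1}^T\left(1+K\min\Big\{1,\sqrt{\tfrac{\Lambda+\log(1+i)}{i}}\Big\}\right)\ell_{(i)}+K\Delta(C),$$
*where $\ell_{(1)}\ge\dots\ge\ell_{(T)}$ are the losses of $C$, and $\Delta(C)\le kR^2$.*

*Proof.* The integral in Theorem 1 equals $\sum_i(\chi(i)-\chi(i-1))\ell_{(i)}$. Since $\gamma$ is nonincreasing, $\chi(i)-\chi(i-1)\le\gamma(i)$. □

Our second guarantee depends on the stream only through $OPT_T$.

**Theorem 3.** *There is an algorithm, given neither $T$ nor $OPT_T$, such that for every stream and every $T$,*
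$$\mathbb E L_T-OPT_T\lesssim kR^2+\min\big\{OPT_T,\ R\sqrt{\Lambda\,OPT_T}\big\}.$$
*In particular, $\mathbb E L_T\le(1+\epsilon)OPT_T+O(R^2\Lambda/\epsilon)$ for all $\epsilon\in(0,1]$.*

*Proof.* Divide the stream into epochs $e=0,1,\dots$. Epoch $e$ ends with the first point that raises the optimal cost $OPT^{(e)}$ of its own points above $4^e\Lambda$. Thus $OPT^{(e)}\le4^e\Lambda+4$. Restricting an optimal clustering to each epoch shows that $\sum_eOPT^{(e)}\le OPT_T$, as in [7, Lemma 3].

In epoch 0, run Learn-Tail. By Theorem 2, its regret is $O(OPT^{(0)}+k)$. In epoch $e\ge1$, start Fixed-Tail afresh, with $\bar N(u)=(4^e\Lambda+4)/u$ for $u<4$ and $\bar N(u)=0$ otherwise. By Markov's inequality, this bounds the tail of the epoch's optimal clustering. By Theorem 1, the regret in the epoch is $O(2^e\Lambda)$.

If round $T$ is in epoch 0, then $OPT_T\le5\Lambda$, and the bound follows. If it is in epoch $e\ge1$, then $OPT_T>4^{e-1}\Lambda$. The total regret is $O(2^e\Lambda)$, and $2^e\Lambda\le2\sqrt{\Lambda OPT_T}\le2OPT_T$. The last assertion follows from the AM–GM inequality. □

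Theorem 2 of [7] states that their Static-Expert algorithm, run with any $n$ experts whose centers have norm at most $R$, loses at most $8R^2\log n$ more than the best expert. Their Lemma 5 bounds the loss of a $b$-approximate expert on windows of size $W$ by $bW\cdot OPT_T$. These two facts give the following.

**Corollary 2.** *In the setting of (1), add the algorithm of Theorem 3 as one more expert. Then Static-Expert satisfies*
$$\mathbb E L_T\le\min\Big\{bW\cdot OPT_T,\ OPT_T+O\big(R\sqrt{\Lambda OPT_T}+kR^2\big)\Big\}+8R^2\log(n+1).$$

## 5 Lower bounds

We use the lower bound of [15, Theorem 1.1] in the following form. There are absolute constants $c>0$ and $k_0$ such that, for $k\ge k_0$, the minimax expected excess k-means risk, for learning from $T$ i.i.d. points in the unit ball of $\mathbb R^d$, is at least $ck^{-2/d}\min\{1,\sqrt{\Lambda/T}\}$.

An online algorithm yields a learning rule, by outputting $C_t$ for a uniformly random $t\le T$. For i.i.d. data from $\mu$, we have $\mathbb E\,OPT_T\le TV(\mu)$. The rule's excess risk is therefore at most the expected regret divided by $T$. So for $k\ge k_0$, every algorithm has regret
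$$\Omega\big(R^2k^{-2/d}\min\{T,\sqrt{\Lambda T}\}\big) \tag{8}$$
on some stream of length $T$. This matches Corollary 1. It also gives a matching bound for Theorem 3.

**Theorem 4.** *Let $k\ge k_0$, $d\ge\log(ek)$ and $L\ge0$. Every algorithm has regret $\Omega(kR^2+\min\{L,R\sqrt{\Lambda L}\})$ on some stream with $OPT_T\le L$.*

*Proof.* It suffices to obtain each term separately. By a volume argument, the unit ball contains $2k$ points at mutual distance at least $1/e$. Present $k$ independent uniform draws from them. Then $OPT_k=0$, while each round has loss at least $1/(4e^2)$ with probability at least $1/2$. This gives the first term, which dominates if $L<1$.

For $L\ge1$, apply (8) with $T=\lfloor L\rfloor$. Here $k^{-2/d}\ge e^{-2}$, and a center at the origin shows that $OPT_T\le T$. □

Taking $L$ to be a small constant times $R^2\Lambda/\epsilon^2$ shows that, for these $k$ and $d$ and small $\epsilon$, the factor $1+\epsilon$ requires an additive term $\Omega(R^2k\log k/\epsilon)$.

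Finally, the extra logarithm of Learn-Tail is the price of not knowing the tail. The argument adapts to clustering a trade-off known for experts [11].

**Theorem 5.** *Let $k=2$ and $d=R=1$. Let $\tilde\chi$ be nondecreasing, with $\tilde\chi(0)=0$ and $\tilde\chi(n)=o(\sqrt{n\log n})$, and let $K$ be a constant. No algorithm has regret at most $K(1+\int_0^\infty\tilde\chi(N_C(u))\,du)$ to every $C$ on every stream.*

*Proof.* Suppose one does. Fix a large $n$, let $T\to\infty$, and put $p=n/T$. Let $r\in(0,1)$ solve $r^2=p(1-r)^2/(1+p)$, so that $r^2T\to n$. Draw points independently: $1$ with probability $p$, and each of $\pm r$ with probability $(1-p)/2$. The two partitions of these three points into intervals have equal cost, so $C_1=\{0,1\}$ is optimal for this distribution.

Let $X$ be $\Phi_T(C_1)$ minus the algorithm's expected loss on the drawn stream. Then $\mathbb EX\le0$. The guarantee for $C_1$ gives $X\ge-K(1+r^2\tilde\chi(T))\ge-2K$ for large $T$. By Markov's inequality, $\Pr[X\ge\sqrt n]\le2K/\sqrt n$.

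Let $Q$ count the points equal to 1. The guarantee for $\{-r,r\}$ gives
$$X\ge r^2(T-Q)-Q-K(1+\tilde\chi(Q)).$$
This is at least $\sqrt n$ whenever $Q\le n-\frac12\sqrt{n\log n}$. As $T\to\infty$, the variable $Q$ becomes Poisson with mean $n$, and this event has probability $n^{-1/8+o(1)}$. For large $n$, this is a contradiction. □

## 6 Conclusions and future work

With exactly $k$ centers and no view of the current point, the k-means objective can be approximated online with leading factor one, and with an excess that does not depend on the length of the stream. Two questions remain. The best excess as a function of $OPT_T$ is not determined here when $d$ is much smaller than $\log k$. It would also be interesting to obtain Theorem 2 in polynomial time, with the leading factor one replaced by that of a given batch algorithm.

## Appendix: the layer tests and the proof of Lemma 4

Measure all distances in units of $s$. To return to the original units, multiply the weights below by $s^2$. Put
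$$f=\varphi(\rho),\qquad B=\frac{\Lambda+\log(1/\pi)}{\epsilon^2},\qquad Y=B+S(\psi(\rho)).$$
We must construct tests of total stake at most $\pi/\epsilon$, not depending on $C$, such that
$$D(f)\lesssim\epsilon Y+\sqrt\epsilon\,G+\Psi'. \tag{9}$$

We first describe an encoder that knows $C$, and approximates $f$ at a sequence of levels. The tests then bet on all possible transcripts of the encoder.

### A.1 Proxies

A *proxy* for a center $c$ consists of a position $\hat c$, a radius $w$, and a tolerance $\delta$. The radius is $\|c-\hat c\|$ rounded up to a multiple of a mesh $\sigma\le\delta$, and is recomputed whenever $\hat c$ changes. The proxy estimates $\|x-c\|$ by the 1-Lipschitz function
$$a(x)=\sqrt{\|x-\hat c\|^2+w^2}.$$
Its *error* at $x$ is $|a(x)-\|x-c\||$.

**Lemma 5.** *If the error at $z$ exceeds $3\delta$, then $z\ne\hat c$, and one of the two moves*
$$\hat c\leftarrow\hat c\pm\delta\frac{z-\hat c}{\|z-\hat c\|}$$
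*decreases $\|c-\hat c\|^2$ by at least $\delta^2$.*

*Proof.* Let $a_0=(\|z-\hat c\|^2+\|c-\hat c\|^2)^{1/2}$. Since $|a(z)-a_0|\le\delta$, we have $|a_0-\|z-c\||>2\delta$. In particular, $z\neq\hat c$. Let $\beta=\langle z-\hat c,c-\hat c\rangle/\|z-\hat c\|$. Then $a_0^2-\|z-c\|^2=2\beta\|z-\hat c\|$, so $|a_0-\|z-c\||\le2|\beta|$. Hence $|\beta|>\delta$. The move with the sign of $\beta$ decreases $\|c-\hat c\|^2$ by $2\delta|\beta|-\delta^2\ge\delta^2$. □

### A.2 The encoder

Level $i\ge4$ has parameters
$$r=2^{-i},\quad\tau=r^4,\quad\theta=r^9,\quad\sigma=r^{10},\quad M=\frac{12k}{\theta^2},\quad p=\frac{M}{M+\sigma^2B}.$$

It keeps a list $Z$, initially empty. In each round it flips a coin with heads probability $p$. On heads, it takes $x_t$ and $y_t$ in lexicographic order, and appends each one that is more than $\sigma$ away from the current list. Thus $Z$ depends only on the coins and the unordered pairs.

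Each center of $C$ is *hidden*, *pending* or *located*, and all start hidden. A center that is not hidden has two proxies of mesh $\sigma$, a *locator* and a *gauge*. After updating $Z$, the encoder takes three steps.

1. Each hidden center within distance 3 of a point of $Z$ becomes pending. Both of its proxies are placed at the first such point. The locator has tolerance $\tau$, and the gauge has tolerance $\theta$.
2. While some locator has error above $3\tau$ at a point of $Z$, it is moved as in Lemma 5. Then each pending center whose locator has $w\le r$ becomes located. Its gauge is reset to the locator's position, and has tolerance $\sigma$ from then on.
3. While some gauge has error above three times its tolerance at a point of $Z$, it is moved as in Lemma 5.

An *event* is a move or a change of status. By Lemma 5, steps 1 and 2 produce at most $2k+9k/\tau^2$ events in total. Step 3 produces at most $9k/\theta^2+kr^2/\sigma^2=10k/\theta^2$. So there are at most $M$ events. They occur only in rounds in which $Z$ grows.

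**Low dimension.** If $d<\log(ek)$, we use a simpler encoder, with the same list $Z$. When a center first comes within distance 3 of a point $z\in Z$, it becomes located at once, and has no locator. Its gauge has $w=0$ and tolerance $\sigma$. The gauge is placed within $\sigma$ of the center, at a point of a fixed $\sigma$-net of the ball of radius 3 around $z$. This net has at most $(9/\sigma)^d$ points. The gauge has error at most $\sigma$ everywhere, and never moves.

Call the encoder's state *accurate at $x$* if every hidden center is more than 2 away from $x$, and every proxy has error at most five times its tolerance at $x$. Round $t$ is *bad* if the state at its end is inaccurate at $x_t$ or at $y_t$.

**Lemma 6.** *The expected number of bad rounds is at most $\sigma^2B$. Moreover, $\mathbb E|Z|\le k\,2^{O(i)}\,Y/B$ at the end of round $T$.*

*Proof.* By the Lipschitz property, the state at the end of a round is accurate at every point within $\sigma$ of $Z$. So a round with heads is never bad. On tails, the state does not change.

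Let $\nu$ be the expected number of rounds $t$ whose *initial* state is inaccurate at $x_t$ or $y_t$. The coin of round $t$ is independent of this condition. In such a round, heads forces an event, so $p\nu\le M$. The expected number of bad rounds is $(1-p)\nu\le M(1-p)/p=\sigma^2B$.

At most $k$ points of $Z$ have $\rho\le\sigma/2$. Hence
$$\mathbb E|Z|\le k+p\,S(\mathbf 1[\rho>\sigma/2])\le k+p(2/\sigma)^6Y.$$
Now use $p\le M/(\sigma^2B)$. □

From the state at the end of round $t$, we define two functions. The first is
$$v_t(x)=\varphi\Big(\min_{\text{gauges}}\big(a(x)+5\delta\big)\Big),$$
where $\delta$ is the tolerance of the gauge, and an empty minimum is $\infty$. For the second, let $a_*(x)$ be the minimum of 2 and all locator estimates at $x$. Set $h_t(x)=1$ if the locator of some pending center has $a(x)\le a_*(x)+10\tau$, and $h_t(x)=0$ otherwise. In low dimension, $h=0$.

**Lemma 7.** *Suppose the state at the end of round $t$ is accurate at $x$, and write $\rho=\rho(x)$.*

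*(a) If $\rho\le2$ and a center nearest to $x$ is pending, then $h_t(x)=1$.*

*(b) If $h_t(x)=1$, then the locator of some pending center satisfies $\|x-\hat c\|^2\le\rho^2-r^2/2$.*

*(c) $|v_t(x)-f(x)|\le40(\sigma+\theta h_t(x))\,\mathbf 1[\rho>1/2]$.*

*Proof.* Accuracy gives $|a_*(x)-\min\{2,\rho\}|\le5\tau$, which implies (a).

In (b), the locator has $a(x)\le\min\{2,\rho\}+15\tau$ and $w>r$. Since $r\le1/16$,
$$\|x-\hat c\|^2=a(x)^2-w^2\le\rho^2+61\tau-r^2\le\rho^2-r^2/2.$$

For (c), the argument of $\varphi$ in $v_t(x)$ is at least $\rho$. So if $\rho>2$, both $v_t(x)$ and $f(x)$ equal 3. Otherwise, a nearest center has a gauge, and the argument is at most $\rho+10\delta$. Here either $\delta=\sigma$, or $\delta=\theta$ and $h_t(x)=1$ by (a). Finally, $\varphi$ is 4-Lipschitz and vanishes on $[0,1]$. □

### A.3 Scripts and tests

Record each event by its kind, the current value of $|Z|$, the label of the center, the index in $Z$ of the point used (if any), a sign, and the new value of $w/\sigma$. The *full script* lists all records, preceded by their number. The *locator script* does the same for steps 1 and 2 only. We write each integer $n\ge0$ in a prefix-free code of length $O(\log(2+n))$ nats, so that $\sum_\xi e^{-|\xi|}\le1$.

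A decoder that does not know $C$ can build $Z$, and execute each record once $|Z|$ reaches the recorded value. It skips any record that cannot be executed. Thus every script defines functions of the kind allowed in Definition 2. The encoder's full script reproduces $v$, and its locator script reproduces $h$.

By Lemma 6 and Jensen's inequality, the longest record has expected length
$$O\big(\log(k\,2^{O(i)}Y/B)\big)\lesssim i\log(ek)\,Y/B.$$
For $d\ge\log(ek)$, we have $k\log(ek)+\log(1/\pi)=\epsilon^2B$. Hence the quantity $I$ of Lemma 2 satisfies
$$I\lesssim i\,\theta^{-2}\epsilon^2Y\ \text{ for the full script},\qquad I\lesssim i\,\tau^{-2}\epsilon^2Y\ \text{ for the locator script}. \tag{10}$$

In low dimension, the locator script is empty, and the full script needs no labels. We sort its at most $k$ records by the index of $z$. Each record gives the increase in this index and the chosen net point, and is executed when $z$ is appended. By concavity, the total length is $O(kdi+k\log(2+|Z|/k))$. Its expectation is $O(ikd\,Y/B)$. Since now $\Lambda=kd$, the bounds (10) hold here too.

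Write $v^i,h^i,r_i,\theta_i$ for the objects of level $i$. Put $v^3=0$ and $\eta_i=\epsilon/(r_i\theta_i^2)$. The family $\mathcal L$ has two tests for each $i\ge4$, both with prior $\pi$.

- The **link test** has rate $\eta_i$ and weight $1/\eta_i$. Its scripts are pairs of full scripts of levels $i$ and $i-1$ (a single script when $i=4$). Its function is the decoded $v^i-v^{i-1}$.
- The **locator test** has rate $1/4$ and weight $r_i$. Its scripts are the locator scripts of level $i$. Its function is the decoded $-h^i$.

These tests do not depend on $C$, and their total stake is at most $\pi\sum_{i\ge4}2r_i/\epsilon\le\pi/\epsilon$. Let $U_i$ and $U_i'$ be their respective values of $U$. Then
$$\Psi'=\sum_{i\ge4}\big(U_i/\eta_i+r_iU_i'\big).$$

### A.4 Pending centers can be improved

A gauge uses about $\theta^{-2}$ records. If its error were always of order $\theta$, every level of the chaining would cost the same, and the sum would diverge. For a located center, the error is smaller by a factor $r$. The next lemma controls the points served by pending centers.

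**Lemma 8.** *At every level with $r^8\ge\epsilon$,*
$$S(h)\lesssim G/r^2+r^2Y+U_i'.$$

*Proof.* In low dimension there is nothing to prove. Otherwise, obtain $C_t'$ from $C$ by replacing each pending center with the position of its locator, using the state *before* round $t$. This set has at most $k$ centers, and is independent of $y_t$. Hence $\mathbb E\,\ell(C_t',y_t)\ge V(\mu_t)$, and
$$\mathbb E\sum_t\big(\rho(y_t)^2-\ell(C_t',y_t)\big)\le G. \tag{11}$$

Call a round *quiet* if it is not bad, and has no event in steps 1 and 2. Writing $\rho=\rho(y_t)$, we claim that
$$\frac{r^2}2h_t(y_t)\le\rho^2-\ell(C_t',y_t)+6\tau\psi(\rho)+\frac{20}\tau\mathbf 1[t\text{ is not quiet}]. \tag{12}$$
In a quiet round, the statuses and locators do not change, so Lemma 7 applies to $C_t'$. There are three cases.

- *The round is quiet and $h_t(y_t)=1$.* Then (12) follows from Lemma 7(b).
- *The round is quiet and $h_t(y_t)=0$.* If a nearest center is not pending, it belongs to $C_t'$, and (12) is immediate. Otherwise $\rho>2$, by Lemma 7(a). Accuracy then gives $\ell(C_t',y_t)\le(\rho+5\tau)^2\le\rho^2+6\tau\psi(\rho)$.
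- *The round is not quiet.* Every locator is within 3 of its center, so $\ell(C_t',y_t)\le\rho^2+6\rho+9$. Now use $6\rho\le\tau\rho^2+9/\tau$ and $\rho^2\le\psi(\rho)+1$.

By Lemma 6, the expected number of rounds that are not quiet is at most $\sigma^2B+11k/\tau^2$. Summing (12) and using (11),
$$\mathbb E\sum_th_t(y_t)\lesssim G/r^2+r^2Y+r^{14}B+kr^{-14}\lesssim G/r^2+r^2Y.$$
The last step uses $k\le\epsilon^2B\le r^{16}B$.

The locator test transfers this bound to the real points. Lemma 2 gives $D(-h)\le4(I+U_i')+S(h)/2$. Since $S(h)=2\,\mathbb E\sum_th_t(y_t)+D(-h)$,
$$S(h)\le4\,\mathbb E\sum_th_t(y_t)+8(I+U_i').$$
By (10), $I\lesssim i\,r^{-8}\epsilon^2Y\le i\,r^8Y\lesssim r^2Y$. □

### A.5 Proof of Lemma 4

We use two elementary properties: $H_\eta(z+z')\le4H_\eta(z)+4H_\eta(z')$, and $H_{c\eta}\le cH_\eta$ for $c\ge1$. Also, $S(\mathbf 1[\rho>1/2])\le64Y$, and $|v^i-f|\le3$ everywhere.

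At level $i$, Lemmas 6 and 7(c) give
$$S\big(H_{\eta_i}(v^i-f)\big)\lesssim\eta_i\sigma^2Y+\min\{\eta_i\theta^2S(h^i),\ \theta Y\}=\epsilon rY+\min\Big\{\frac\epsilon rS(h^i),\ r^9Y\Big\}.$$
If $r^8<\epsilon$, the second entry of the minimum is at most $\epsilon rY$. If $r^8\ge\epsilon$, apply Lemma 8 to the first entry, and note that $\epsilon/r^3\le r\sqrt\epsilon$ and $\epsilon/r\le r$. In both cases,
$$S\big(H_{\eta_i}(v^i-f)\big)\lesssim r_i\big(\epsilon Y+\sqrt\epsilon\,G+U_i'\big). \tag{13}$$
This also holds for $i=3$, with $U_3'=0$, because $|v^3-f|\le3\cdot\mathbf 1[\rho>1/2]$ and $\eta_3\lesssim\epsilon$.

Apply Lemma 2 to the link test of level $i$, with the encoder's scripts. By (10), $I/\eta_i\lesssim i\,r_i\epsilon Y$. Since $\eta_i=2^{19}\eta_{i-1}$, we may use (13) at both levels, and obtain
$$D(v^i-v^{i-1})\lesssim i\,r_i\,\epsilon Y+r_i\sqrt\epsilon\,G+U_i/\eta_i+r_iU_i'+r_{i-1}U_{i-1}'.$$

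By Lemmas 6 and 7(c), $S(|v^i-f|)\lesssim\theta_iY\to0$. Hence $D(f)=\sum_{i\ge4}D(v^i-v^{i-1})$. Since $\sum_ii\,r_i<\infty$, summing over $i$ gives (9), which is Lemma 4. □
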